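\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gb}{\mathsf{G}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Error of Constant Step-size Stochastic Gradient Descent\\ at Singular Analytic Minima with Isotropic Noise}
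\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) with a constant step-size $\eta$ has an error floor. We find its exact asymptotics as $\eta\to0$ in a basin of a real analytic finite sum, with no assumption of convexity, non-degeneracy or homogeneity. We assume that the gradient covariance at the minimizers is a fixed positive multiple of the identity. At an isolated minimizer with invertible covariance, a constant preconditioner achieves this. We show that the time-averaged law of SGD agrees with the Gibbs distribution on sets of bounded complexity, up to polynomially small errors. Hence the rescaled excess loss has a Gamma limit whose shape is the learning coefficient of singular learning theory. At an isolated minimizer, the time-averaged mean squared error is asymptotic to $C\eta^{\gamma}\log^{j}(1/\eta)$, with exponents determined by the singularity.
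\end{abstract}

\section{Introduction}
Run with a constant step-size $\eta$, Stochastic Gradient Descent (SGD) typically settles into a cloud around the minimizers. Ding, Chen, Li and Zhu~\cite{ding} proved that this cloud cannot collapse. If the gradients are Lipschitz and the noise does not vanish at the minimizer, the mean squared error is eventually at least of order $\eta$, convex or not. They match this bound from above only for strongly convex objectives. This leaves open how large the cloud really is.

At a non-degenerate minimum the answer is classical: the cloud is approximately Gaussian, of width $\sqrt\eta$~\cite{pflug,chen}. Less is known at degenerate minima. Upper bounds under a \L ojasiewicz inequality are given in~\cite{fat}. A one-dimensional Gibbs approximation, conditional on two conjectures, appears in~\cite{wang}. The closest work is~\cite{zhang}, which finds the scaling limit for convex objectives that are equally flat in all directions or are separable. It allows more general noise than we do. A limiting diffusion along a smooth manifold of minimizers is derived in~\cite{li}. For non-convex objectives,~\cite{azizian} obtains a Gibbs-type law at the level of large deviations, which does not resolve powers of $\eta$. Our result covers every analytic singularity, provided that the noise is isotropic at the minimizers.

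There is a second reason to want the exact answer. Singular learning theory~\cite{watanabe} describes the Gibbs distribution of an analytic loss through an invariant called the learning coefficient. This invariant is now used to study neural networks~\cite{lau}, and the corresponding Langevin diffusion is analyzed in~\cite{larsson}. SGD on a finite sum, however, is discrete, is in general not reversible, and has no transition density. Near a singularity it moves through curved valleys and bottlenecks on many time scales. A direct comparison with the diffusion multiplies the one-step error by the slowest relaxation time, and the product is in general large. We show that no such amplification occurs.

For analytic objectives with noise isotropic at the minimizers, we prove the following.
\begin{enumerate}
\item We give an $L^1$ bound on the Hessian of the Langevin resolvent, for truncated potentials and sources of bounded complexity, that loses no power of $\eta$ (Theorem~\ref{thm:hess}).
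\item We show that the time-averaged law of SGD in a basin agrees with the Gibbs distribution after polynomially many steps (Theorem~\ref{thm:gibbs}).
\item We obtain the exact asymptotics of the time-averaged excess loss and, at an isolated minimizer, of the time-averaged mean squared error (Theorem~\ref{thm:error}).
\end{enumerate}

\section{Preliminaries}
We consider $f=\frac1J\sum_{j=1}^Jf_j$ on $\R^d$ and the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta\nabla f_{j_k}(\theta_k),
\end{equation}
where the $j_k$ are independent and uniform on $\{1,\dots,J\}$. Put $\Sigma(x)=\frac1J\sum_j\nabla f_j(x)\nabla f_j(x)^\top$.

\begin{assumption}\label{a1}
Each $\nabla f_j$ is locally Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
$\cN$ is a compact connected component of a sublevel set of $f$. The function $f$ is real analytic near $\cN$ and not constant on $\cN$. Every critical point in $\cN$ minimizes $f$ over $\cN$.
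\end{assumption}
We normalize $\min_\cN f=0$ and write $Z$ for the set of minimizers in $\cN$. It may be singular. Every strict local minimizer of an analytic function has such a basin $\cN$.
\begin{assumption}\label{a3}
There is $\sigma>0$ such that $\Sigma=\sigma^2I$ on $Z$.
\end{assumption}

The \L ojasiewicz inequalities~\cite{bm} and smoothness give $p\ge2$ such that, near $\cN$,
\begin{equation}\label{loj}
\dist(x,Z)^p\le Cf(x),\qquad cf(x)\le|\nabla f(x)|\le C\sqrt{f(x)}.
\end{equation}
Define the temperature, the Gibbs distribution and the time-averaged law by
\[
T=\frac{\eta\sigma^2}2,\qquad \Gb(dx)\propto 1_\cN(x)e^{-f(x)/T}dx,\qquad \pi_K=\frac1K\sum_{k<K}\mathrm{Law}(\theta_k).
\]
If $g\ge0$ is analytic near $\cN$ and not identically zero, resolution of singularities~\cite{agv,watanabe} gives
\begin{equation}\label{laplace}
\int_\cN g\,e^{-f/T}dx\sim c_g\,T^{\lambda_g}\log^{m_g-1}(1/T)\qquad(T\to0),
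\end{equation}
with $c_g>0$, $\lambda_g>0$ rational and $m_g\ge1$ an integer. The exponent $\lambda$ obtained for $g=1$ is the \emph{learning coefficient}, or real log canonical threshold.

``Definable'' means globally subanalytic~\cite{vdd}. Such sets and functions are built from polynomials and analytic functions on compact boxes by inequalities, Boolean operations and projections. An object that varies with $\eta$ or other data is \emph{uniformly definable} if it ranges over one fixed definable family. Balls, half-spaces and sublevel sets of $f|_\cN$ are examples.

Constants $c,C>0$ may depend on the $f_j$, on $\cN$, and on fixed exponents and families. They never depend on $\eta$ or on the member of a family. The step-size is always sufficiently small. We write $X\lessapprox Y$ if $X\le C_\delta\eta^{-\delta}Y$ for every $\delta>0$, and $E^r$ for the closed $r$-neighborhood of a set $E$.

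\begin{example}\label{ex1}
\textbf{Additive noise.} For any analytic $f$, the $2d$ components $f(x)\pm\sigma\sqrt d\,x_i$ satisfy Assumptions~\ref{a1} and~\ref{a3}.
\end{example}
\begin{example}
\textbf{Preconditioned SGD.} Let $Z=\{\theta^\dagger\}$ and let $\Sigma_\dagger=\Sigma(\theta^\dagger)$ be invertible. Following~\cite{ahn,mandt}, take steps $-\eta\Sigma_\dagger^{-1}\nabla f_{j_k}(\theta_k)$. In the variable $\Sigma_\dagger^{1/2}\theta$ this is~\eqref{sgd} with covariance $I$ at the minimizer. Our results therefore apply, with $T=\eta/2$.
\end{example}

\section{Main Results}
The argument has two stages. In Subsection~\ref{s:key} we bound the Hessian of solutions to a resolvent equation. In Subsection~\ref{s:gibbs} we use these solutions as test functions for SGD, in the spirit of~\cite{mst}. Subsection~\ref{s:error} reads off the error.

\subsection{Key Hessian Inequality}\label{s:key}
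Put $F=f/T$, $\ell=\log(1/\eta)$ and $\eps=\eta^{5/6}$. Fix exponents $1\le N_1<N_2<N_3$. Given $x_0\in\cN$ with $f(x_0)\le\eta^{1/3}$, we truncate $F$ to a window around $F(x_0)$:
\[
F_-=\max\{-1,\,F(x_0)-N_1\ell\},\qquad U=\chi(F-F_-)\ \text{ on }\cN.
\]
Here $\chi\ge0$ is smooth and nondecreasing, with derivatives bounded independently of $\eta$. It equals the identity on $[1,N_3\ell]$ and is constant on $(-\infty,0]$ and on $[N_3\ell+1,\infty)$. Outside $\cN$ we set $U=\max\chi$. Let
\[
d\mu=e^{-U}dx,\qquad L=\Delta-\nabla U\cdot\nabla,\qquad\kappa=\eta^{N_2}.
\]
A \emph{source} is a function $h=1_E*\varphi_\eps$. Here $\varphi_\eps$ is a standard mollifier of radius $\eps$, and $E$ is a uniformly definable subset of a fixed ball that contains a ball of radius $\eps$. Let $u=u_h\in H^1(\R^d)$ solve
\[
\kappa u-Lu=\kappa h,\qquad\text{and put}\quad w=\kappa\mu(h)\ge c\eta^{N_2+N_3+d}.
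\]
By the maximum principle, $0\le u\le\min\{1,Ce^{-\sqrt\kappa|x|}\}$. Hence $\mu(u)=\mu(h)$ and $\mu(|Lu|)\le2w$, so that
\begin{equation}\label{test}
\Big|\int\nabla B\cdot\nabla u\,d\mu\Big|\le2w\sup|B|\qquad\text{for bounded }B\in H^1.
\end{equation}
By~\eqref{loj} and interior elliptic estimates at scale $\eps$,
\begin{equation}\label{smooth}
|\nabla^aU|+|\nabla^au|\le C_a\eps^{-a}\qquad(a\ge1).
\end{equation}

\begin{theorem}\label{thm:hess}
Under Assumption~\ref{a2}, for every fixed ball $\cB$, uniformly in $x_0$ and in the source,
\[
\int_\cB|\nabla^2u|\,d\mu\lessapprox w .
\]
\end{theorem}

\begin{remark}
We make two comments.
\begin{itemize}
\item For convex $U$, Bochner's formula gives an $L^2$ bound of this kind. Here tame geometry replaces convexity. No spectral gap enters, so bottlenecks cost nothing.
\item The proof rests on the two propositions below, which have the same hypotheses. The first says that $u$ has low complexity. The second says that the gradient lines of $u$ oscillate little on average.
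\end{itemize}
\end{remark}

\begin{proposition}\label{p:box}
Fix a ball $\cB$, $0<\delta\le1$ and $m\ge2$. There are at most $C\eta^{-\delta}$ uniformly definable $C^2$ diffeomorphisms $\gamma:[0,1]^d\to Q\subset\cB$ with $|(D\gamma)^{-1}|\le C\eta^{-m-1}$, whose images (``boxes'') cover $\cB$ up to volume $C\eta^m$. On each box there is a uniformly definable $C^2$ function $u_Q$ with $\|u-u_Q\|_{C^2(Q)}\le\eta^{3m}$ and
\begin{equation}\label{markov}
\int_Q|\nabla^2u_Q|\,d\mu\le C\int_Q|D(\gamma^{-1})\nabla u_Q|\,d\mu+C\eta^m .
\end{equation}
\end{proposition}

\begin{proposition}\label{p:var}
Fix a ball $\cB$ and $\alpha\ge0$. For every uniformly definable function $g$,
\[
\int_{\cB\cap\{g\ne0,\ |\nabla g|\le\eta^{-\alpha}|g|\}}\frac{|\nabla u\cdot\nabla g|}{|g|}\,d\mu\lessapprox w .
\]
\end{proposition}

They are proved in Appendices~\ref{app:box} and~\ref{app:var}. We now deduce Theorem~\ref{thm:hess}.

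\medskip
\begin{pf}
Apply Proposition~\ref{p:box} with $m$ so large that $\eta^{m-2}\le w$. By~\eqref{smooth}, the uncovered set contributes at most $Cw$. On a box $Q$, the functions $g_i=1+(\gamma^{-1})_i$ take values in $[1,2]$, and the entries of $D(\gamma^{-1})\nabla u$ are $\nabla u\cdot\nabla g_i$. So~\eqref{markov} and Proposition~\ref{p:var}, with $\alpha=m+2$, give $\int_Q|\nabla^2u|\,d\mu\lessapprox w$. There are at most $C\eta^{-\delta}$ boxes, and $\delta$ is arbitrary.
\end{pf}

\subsection{Long-run Distribution}\label{s:gibbs}
Let $E_+$ be the $\eta^{3/4}$-neighborhood of $E$, and let $E_-$ be the set of points whose $\eta^{3/4}$-ball lies in $E$. This margin is much smaller than $\sqrt\eta$, the smallest width of the Gibbs distribution.

\begin{theorem}\label{thm:gibbs}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix $0<c_0<\min\{\frac1{12},\frac1{3p}\}$ and $m\ge1$. There are $c_1>0$ and $C_0=C_0(m,d)$ with the following property. Let $\pi$ be either
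\begin{itemize}
\item \textbf{a finite-time average:} $\pi=\pi_K$, with $\theta_0\in\cN$ and $\eta^{-C_0}\le K\le e^{c_1/\eta}$; or
\item \textbf{a stationary distribution} of~\eqref{sgd} with $\pi(\cN)=1$.
\end{itemize}
Then for every definable family of sets $E\subset\cN$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $E$ in the family,
\begin{equation}\label{main}
(1-\eta^{c_0})\,\Gb(E_-)-\eta^m\le\pi(E)\le(1+\eta^{c_0})\,\Gb(E_+)+\eta^m .
\end{equation}
\end{theorem}

\begin{remark}
The scope of the theorem is as follows.
\begin{itemize}
\item No noise is injected, and neither irreducibility nor uniqueness of the stationary distribution is assumed.
\item The main error is multiplicative, so the theorem also gives the weight of polynomially unlikely valleys.
\item Assumption~\ref{a3} cannot be dropped. For $f=|x|^2/2$ with additive noise of covariance $\Sigma$, the stationary covariance is $\eta\Sigma/(2-\eta)$. Degenerate noise, such as that of interpolating models, is not covered.
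\item We make no claim about a single iterate $\theta_k$, and $\eta_0$ is not explicit.
\end{itemize}
\end{remark}

\subsection{Exact Error}\label{s:error}
\begin{theorem}\label{thm:error}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\pi$ be as in Theorem~\ref{thm:gibbs} with $m=2$. As $\eta\to0$:
\begin{itemize}
\item \textbf{Excess loss.} Under $\pi$, $f/T$ converges in law to the Gamma distribution with shape $\lambda$ and scale $1$, and
\[
\int_\cN f\,d\pi\sim\frac{\lambda\sigma^2}{2}\,\eta .
\]
\item \textbf{Mean squared error.} If $Z=\{\theta^\dagger\}$, there are $C_f>0$, a rational $\gamma\in[2/p,1]$ and an integer $j$, depending only on $f$ near $\theta^\dagger$, such that
\[
\cR:=\int_\cN|x-\theta^\dagger|^2d\pi\sim\int|x-\theta^\dagger|^2d\Gb\sim C_f\,T^{\gamma}\log^j(1/T).
\]
\end{itemize}
\end{theorem}

Thus the floor of the loss is linear in $\eta$, and the singularity enters only through $\lambda$. For the distance, the lower bound of~\cite{ding} has the right order exactly when $(\gamma,j)=(1,0)$. Theorems~\ref{thm:gibbs} and~\ref{thm:error} are proved in Appendix~\ref{app:sgd}.

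\section{Examples}
We illustrate the results by explicit calculation. The noise may be that of Example~\ref{ex1}.

\subsection{SGD at a Non-degenerate Minimum}
If the Hessian $H$ at $\theta^\dagger$ is invertible, then $\lambda=d/2$. We recover the classical values $\eta\tr\Sigma/4$ for the loss and $T\tr H^{-1}$ for $\cR$.

\subsection{SGD at Non-convex Singular Minima}
For the curved valley $f=(x_2-x_1^2)^2+x_1^{2n}$ with $n\ge2$, the Gibbs integral factorizes in $x_1$ and $x_2-x_1^2$. This gives
\[
\lambda=\frac12+\frac1{2n},\qquad\cR\sim\frac{\Gamma(3/(2n))}{\Gamma(1/(2n))}\,T^{1/n}.
\]
For the crossing valleys $f=x_1^2x_2^2+x_1^6+x_2^6$, each half-axis carries mass $\sqrt{\pi T}\,ds/s$ on $T^{1/4}\ll s\ll T^{1/6}$. The mass is spread over a continuum of scales, and
\[
\lambda=\frac12,\qquad\cR\sim\frac{2\,\Gamma(1/3)\,T^{1/3}}{\log(1/T)} .
\]

\section{Conclusion}
In an analytic basin with noise isotropic at the minimizers, the time averages of constant step-size SGD follow the Gibbs distribution, however singular the minimum. The error floor can then be computed by resolution of singularities. The exact floor for anisotropic noise without preconditioning is not determined here.

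\appendix
\section{Tame Geometry}
In this appendix, the given and the constructed sets, families and charts are uniformly definable. Curves and vector fields need not be. Partial functions are extended by zero. We use cell decomposition, definable choice and dimension theory~\cite{vdd}, together with four facts that hold uniformly in families.
\begin{itemize}
\item[(F1)] A bounded set of dimension $i$ is the union of a set of smaller dimension and boundedly many disjoint, relatively open \emph{graphs}. After permuting coordinates, a graph is $\{z(y)=(y,\xi(y)):y\in O\}$, with $O\subset\R^i$ open and $|D\xi|\le C$~\cite{kp}.
\item[(F2)] Up to a null set, a bounded set is a disjoint union of boundedly many bands. In suitable orthonormal coordinates, a band is $\{(y,s):y\in O,\ \xi_-(y)<s<\xi_+(y)\}$, with $O$ open, $\xi_\pm\in C^1$ and $|\nabla\xi_\pm|\le C$~\cite{kp}.
\item[(F3)] A set of diameter $\rho$ has boundedly many components. Two points of one component are joined in it by a path of length at most $C\rho$. The $r$-neighborhood of a nowhere dense subset of the unit cube has volume at most $Cr$ for $r\le1$~\cite{yc,kp}.
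\item[(F4)] (Preparation~\cite{par,lr}.) Given finitely many functions $g(y,s)$ on $\R^i\times\R$, there is a finite partition into cells, each a graph over its base or a band between two possibly infinite functions of $y$. On each band there is $\vartheta(y)\ne s$ such that every $g$ has the form
\[
b_0(y)|s-\vartheta|^{q_0}\,\mathsf U\big(b_1(y)|s-\vartheta|^{q_1},\dots,b_l(y)|s-\vartheta|^{q_l}\big).
\]
The arguments of $\mathsf U$ are bounded, and $\mathsf U$ is analytic and positive near the closure of their range.
\end{itemize}

\begin{lemma}\label{l:der}
For $g$ on $\R^i$ and $n\ge1$ there is a closed nowhere dense set $Y$ off which $g$ is $C^n$ and $|D^ag|\le C|g|\dist(\cdot,Y)^{-a}$ for $a\le n$.
\end{lemma}
\begin{pf}
On a band, (F4) gives $|\partial_sg|\le C|g|/|s-\vartheta|$. Put the graph cells, the graphs of the $\vartheta$ and the non-$C^n$ locus into $Y$. Do this for each coordinate and each partial derivative of $g$ of order less than $n$, and iterate the bound.
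\end{pf}

In particular, off $Y$, the function $g$ vanishes identically near any of its zeros.

Fix $n$. A germ of $C^n$ curve $\gamma(t)$ at $t=0$ is \emph{$A$-tame} for a finite family $\cG$ if the following holds for each $g\in\cG$: the germ $g\circ\gamma$ is $C^n$, it vanishes identically if it vanishes at $0$, and
\[
|(g\circ\gamma)^{(a)}(0)|\le A^a|g(\gamma(0))|\qquad(1\le a\le n).
\]
If $1_S\in\cG$, a tame germ neither enters nor leaves $S$.

\begin{lemma}\label{l:lift}
For a finite family $\cG$ on $\R^i\times\R^{i'}$ there is a finite family $\cG'$ on $\R^i$ with the following property. If $y(t)$ is $A$-tame for $\cG'$, then through every point of $\R^{i'}$ there is a germ $x(t)$ such that $(y(t),x(t))$ is $CA$-tame for $\cG$.
\end{lemma}
\begin{pf}
By induction assume $i'=1$, and apply (F4). Put into $\cG'$ the indicators of the bases, the functions defining the cells, all $\vartheta$ and $b_l$, and the restrictions of the $g$ to graph cells. In a graph cell, follow the graph. In a band, keep $s-\vartheta(y)$ constant. The germ stays in the band by continuity, and the prepared form gives the bounds.
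\end{pf}

The next lemma is a higher-order version of the extension of Lipschitz stratified vector fields, due to Mostowski~\cite{mos} and Parusi\'nski~\cite{par}. Such stratifications were brought to optimization in~\cite{ls,cs}.

\begin{lemma}\label{l:ext}
For a compact set $Y$ in a fixed ball and a finite family $\cG$, there is a finite family $\cG_0$ with the following property. For every germ $\gamma$ in $Y$ that is $1$-tame for $\cG_0$, there are maps $X_1,\dots,X_n:Y\to\R^d$, bounded by $C$ and $C$-Lipschitz, such that
\begin{enumerate}
\item $X_a(\gamma(0))=\gamma^{(a)}(0)$;
\item through every $x\in Y$ there is a germ in $Y$ with derivatives $X_a(x)$ that is $C$-tame for $\cG$.
\end{enumerate}
\end{lemma}
\begin{pf}
We use induction on $\dim Y$, and then on the number of graphs in (F1). If $Y$ is finite, take $X_a=0$. Otherwise let $S=z(O)$ be one of the graphs. Let $\tilde g$ range over the functions $g\circ z$ and the entries of $D\xi$. Remove from $O$ the sets given by Lemma~\ref{l:der} for these functions. Then $Y'=Y\setminus S$ is compact and nonempty, and the induction hypothesis applies to it.

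Let $x^*$ be a definably chosen nearest point of $Y'$ to $x$, and put $r=|x-x^*|$. For $x=z(y)$ we have $r\le C\dist(y,\partial O)$, and so
\begin{equation}\label{gt}
|D^a\tilde g(y)|\le C|\tilde g(y)|\,r^{-a}\qquad(a\le n).
\end{equation}
Apply Lemma~\ref{l:lift}, with base variable $x'$, to $1_S(x)$, the coordinates of $x-x'$, and the derivatives of order at most $n$ of the $\tilde g$, viewed as functions of $x$. Add $\cG$ to the resulting family and apply the induction hypothesis on $Y'$ to obtain $\cG_0'$. Let $\cG_0$ consist of $1_S$, the coordinates of $x-x^*$, and the functions $g(x^*)$ with $g\in\cG_0'$.

\emph{Construction.} If $\gamma$ is $1$-tame for $\cG_0$, then $\gamma^*$ is a $C^n$ germ that is $1$-tame for $\cG'_0$. This gives the $X_a$ on $Y'$. If $\gamma(0)\in Y'$, then $\gamma=\gamma^*$. Otherwise set $X_a(\gamma(0))=\gamma^{(a)}(0)$. The maps remain $C$-Lipschitz, because $\gamma-\gamma^*$ is tame. Extend the $y$-components $X_a^y$ to $Y$ as Lipschitz maps. For $x=z(y)\in S$ put
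\[
y_x(t)=y+\sum_a\frac{t^a}{a!}X_a^y(x),\qquad X_a(x)=\frac{d^a}{dt^a}z(y_x(t))\Big|_{t=0}.
\]

\emph{Tameness.} Lemma~\ref{l:lift} lifts the tame germ at $x^*$ to a germ $z(\tilde y(t))$ through $x$, whose derivatives at $0$ are $X_a(x^*)+O(r)$. So $e=y_x-\tilde y$ vanishes at $0$ and has derivatives $O(r)$ there. Taylor's formula gives
\[
\tilde g(y_x(t))=\sum_{a\le n}\frac1{a!}D^a\tilde g(\tilde y(t))[e(t)]^a+o(t^n).
\]
The entries of $D^a\tilde g$ are tame along $\tilde y$. By~\eqref{gt}, $\tilde g$ is therefore $C$-tame along $y_x$, which proves (2). The same expansion for $\xi(y_x)-\xi(\tilde y)$ gives
\begin{equation}\label{near}
|X_a(x)-X_a(x^*)|\le Cr .
\end{equation}

\emph{Lipschitz bound.} The map $X_a\circ z$ is locally Lipschitz, with derivative $\partial_t^a[Dz(y_x(t))D_yy_x(t)]$ at $t=0$. This is bounded, because $D\xi$ is bounded and tame. That handles pairs $z(y),z(y')$ with $[y,y']\subset O$. For every other pair $x,x'\in Y$, both points are within $C|x-x'|$ of $Y'$, and~\eqref{near} applies.
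\end{pf}

The last lemma is a form of Yomdin's parametrization~\cite{yc} with well-conditioned coordinate directions.

\begin{lemma}\label{l:box}
Fix a finite family $\cG$, a ball $\cB$, $n,m\ge2$ and $0<\delta\le1$. Put $\omega=\eta^{\delta/(2d)}$. Up to volume $C\eta^m$, $\cB$ is covered by at most $C\eta^{-\delta}$ images of $C^{n+1}$ embeddings $\gamma:[0,1]^d\to\cB$. With $M=D\gamma$, they satisfy
\[
|M^{-1}|\le C\eta^{-m-1},\qquad|(\partial_iM)M^{-1}|\le C,\qquad|D^a\psi|\le C\omega^a|\psi|\quad(a\le n),
\]
where $\psi$ is any $g\circ\gamma$ with $g\in\cG$, or $\det M$, or an entry of $M$ or $M^{-1}$.
\end{lemma}
\begin{pf}
Up to volume $C\eta^m$, any bounded set is a disjoint union of boundedly many images of diffeomorphisms $\Gamma$ of $(0,1)^d$ of the following kind:
\[
D\Gamma=M_0\,\mathrm{diag}(r_1,\dots,r_d),\qquad|M_0^{\pm1}|\le C,\qquad0<r_i\le C,
\]
where each $r_i$ varies by a factor at most $\omega^{-1/(2d)}$. To see this, take a band from (F2) and discard the part where its width $r_d=\xi_+-\xi_-$ is below $\eta^m$. Split the base according to the size of $r_d$, parametrize each part by induction on $d$, and interpolate linearly between $\xi_-$ and $\xi_+$.

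Apply Lemma~\ref{l:der} to the $g\circ\Gamma$, to $\det D\Gamma$ and to the entries of $(D\Gamma)^{\pm1}$. Let $Y$ be the union of the resulting sets and the boundary of the cube. In a grid of side $\omega^2$, keep the cubes that meet $(0,1)^d\cap\{\dist(\cdot,Y)\ge\omega\}$, and rescale them to $[0,1]^d$. This gives the bounds on $\psi$. These and the form of $D\Gamma$ give the bound on $(\partial_iM)M^{-1}$.

By (F3), the image of $\{\dist(\cdot,Y)<\omega\}$ has relative volume at most $C\omega^{1/2}$. It is uniformly definable, so we can repeat the construction on it. A bounded number of rounds leaves volume $C\eta^m$. Finally, discard the boxes of volume below $\eta^{m+\delta}$. The others satisfy the bound on $M^{-1}$.
\end{pf}

\section{Proof of Proposition~\ref{p:box}}\label{app:box}
\begin{pf}
Let $n$ be large in terms of $m,\delta,N_3,d$.

\emph{Step 1: reductions.} We may replace $1_E$ by a uniformly definable $C^n$ function $h_0$, with values in $[0,1]$, whose $L^1$ distance from $1_E$ is an arbitrarily high power of $\eta$. To construct it, transport piecewise polynomial cutoffs of a cube to the open cells of $E$. By the maximum principle and interior estimates, $u$ changes by at most $\eta^{4m}$ in $C^2$.

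Let $\hat\varphi_\eta$ be a smooth kernel of radius $\eta$ with integral one and enough vanishing moments. By~\eqref{smooth}, $\hat u=u*\hat\varphi_\eta$ satisfies $\|u-\hat u\|_{C^2}\le\eta^{4m}$.

Apply Lemma~\ref{l:ext} on a large ball to $\cG=\{1_\cN,\,(F-F_-)1_\cN,\,h_0\}$. Then take the boxes of Lemma~\ref{l:box} for $\cG\cup\cG_0$. On each box, $e^{-U}$ and $|\det M|$ vary by a bounded factor.

\emph{Step 2: smoothness along tame germs.} We claim that every germ $x(t)$ in $\cB$ that is $1$-tame for $\cG_0$ satisfies
\begin{equation}\label{tang}
|(\hat u\circ x)^{(a)}(0)|\le C\ell^a\eta^{-N_3-d}\qquad(a\le n).
\end{equation}
Extend the maps $X_a$ of Lemma~\ref{l:ext} to bounded Lipschitz maps on $\R^d$. For small $t$, $\Phi_t=\mathrm{id}+\sum_at^aX_a/a!$ is bi-Lipschitz. In this step all $t$-derivatives are taken at $t=0$.

Since $F-F_-$ is tame and is $O(\ell)$ on the support of $\nabla U$, we have $|\partial_t^a(U\circ\Phi_t)|\le C\ell^a$. A change of variables gives
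\begin{equation}\label{conv}
h(\Phi_tx)=\int h_0(\Phi_ty)\,\varphi_\eps(\Phi_tx-\Phi_ty)\det D\Phi_t(y)\,dy .
\end{equation}
Since $h_0$ is tame and $|X_a(x)-X_a(y)|\le C\eps$ on the support of the integrand, $|\partial_t^a(h\circ\Phi_t)|\le C$.

Put $W_t=e^{-U\circ\Phi_t}\det D\Phi_t$. The function $u_t=u\circ\Phi_t$ satisfies
\[
\int\big(D\Phi_t^{-\top}\nabla u_t\cdot D\Phi_t^{-\top}\nabla\psi+\kappa u_t\psi\big)W_t\,dx=\kappa\int(h\circ\Phi_t)\psi\,W_t\,dx\qquad(\psi\in H^1).
\]
This problem is coercive and depends smoothly on $t$, so $t\mapsto u_t$ is smooth in $H^1$. Use the norm $\|\psi\|^2=\int(|\nabla\psi|^2+\kappa\psi^2)d\mu$. At $t=0$ the bilinear form is the inner product. Its $a$-th derivative has norm at most $C\ell^a$, and that of the right side has norm at most $C\ell^a\sqrt\kappa$. Differentiating the equation gives $\|\partial_t^au_t\|\le C\ell^a\sqrt\kappa$ by induction. Hence $\|\partial_t^au_t\|_{L^2(dx)}\le C\ell^a\eta^{-N_3/2}$.

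Now write $\hat u(\Phi_tx(0))$ as in~\eqref{conv}, with $u$ and $\hat\varphi_\eta$ in place of $h_0$ and $\varphi_\eps$, and apply Cauchy--Schwarz. The curves $\Phi_tx(0)$ and $x(t)$ have the same $n$-jet, so~\eqref{tang} follows.

\emph{Step 3: approximation.} In a box $\gamma$, lines traversed at speed $c/\omega$ give $1$-tame germs. Therefore
\[
|D^a(\hat u\circ\gamma)|\le C(\omega\ell)^a\eta^{-N_3-d}\qquad(a\le n).
\]
The last exponent does not depend on $n$. Let $u_Q\circ\gamma$ be a Taylor polynomial of $\hat u\circ\gamma$ of degree $n-1$. Returning to the variable $x$ multiplies the $C^2$ error by at most $C\eta^{-2m-2}$. For large $n$ we obtain $\|u-u_Q\|_{C^2(Q)}\le\eta^{3m}$.

\emph{Step 4: the Hessian.} Write $\nabla u_Q\circ\gamma=Mb$, so that $b=M^{-1}M^{-\top}\nabla(u_Q\circ\gamma)$. The bounds above show that, for large $n$, $b$ is within $\eta^m$ in $C^1$ of a polynomial of degree $n-1$. All norms on such polynomials are equivalent, so $\int|Db|\le C\int|b|+C\eta^m$ on the cube.

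Let $H=\nabla^2u_Q\circ\gamma$. Differentiating $Mb$ and using the symmetry of $D^2\gamma$ gives
\[
H=M(Db)M^{-1}+H',\qquad H'=\sum_ib_i(\partial_iM)M^{-1},\qquad|H'|\le C|b| .
\]
Thus $\tr[(H-H')^2]=\tr[(Db)^2]$. Since $H$ is symmetric, $\tr(H^2)$ is its squared Frobenius norm. It follows that $|H|\le C(|Db|+|b|)$. Integration gives~\eqref{markov}.
\end{pf}

\section{Proof of Proposition~\ref{p:var}}\label{app:var}
The ratio $\psi/G$ below is modeled on the control functions of~\cite{kmp}. The use of (F3) follows Yomdin's quantitative Sard theorem~\cite{yc}.

\medskip
\begin{pf}
Write $v=\nabla u$ and $\dot g=v\cdot\nabla g$. To prove a bound with a given loss $\eta^{-\delta}$, we apply Proposition~\ref{p:box} with a much smaller $\delta$ and a large $m$. Every collection below has size at most a fixed power of the number of boxes, times $C\ell$. Summing over it is therefore harmless. Each of its members is uniformly definable.

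\emph{Step 1: unit scale.} We first show
\begin{equation}\label{length}
\int_\cB|v|\,d\mu\lessapprox w .
\end{equation}
For a box $Q$ and dyadic $t\in[w,C/\eps]$, let $D=\{x\in Q:t\le|\nabla u_Q|\le2t\}$. By (F3), $u(D)$ is covered by boundedly many intervals $I$ of length $Ct$. Applying~\eqref{test} to $B=\int_0^u1_I$ gives $t^2\mu(D)\le Ctw$. Sum over $Q$ and $t$. The rest of $\cB$ contributes at most $Cw$.

\emph{Step 2: the two inductions.} Let $\mathsf P(\beta)$ be the statement that, for all $\alpha\ge0$, $C_1$, $\cB$ and $g$, with $r=\eta^\alpha$,
\[
\int_{\cB\cap\{g\ne0,\ |\nabla g|\le C_1|g|/r\}}\frac{|\dot g|}{|g|}\,d\mu\lessapprox r^{-\beta}w .
\]
Step 1 gives $\mathsf P(1)$, and it settles the case $\alpha=0$. We show that $\mathsf P(\beta)$ implies $\mathsf P(\beta')$, where $\beta'=\beta-\beta(\beta/2)^d$. Iteration drives $\beta$ to $0$ and proves the proposition.

Fix $\alpha>0$ and $g$. Let $\mathcal I(E)$ be the integral above restricted to $E$. Put $\rho_i=r^{1-(\beta/2)^{i+1}}$ for $-1\le i\le d-1$. Then $\rho_i/\rho_{i-1}\to0$, and
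\begin{equation}\label{scales}
\rho_{d-1}^{-\beta}=r^{-\beta'},\qquad(\rho_i/r)\,\rho_{i-1}^{-\beta}\le r^{-\beta'}\quad(i\ge0).
\end{equation}
We claim that for every constant $C_2$ and every bounded uniformly definable $Y$ of dimension at most $i$,
\begin{equation}\label{claim}
\mathcal I(Y^{C_2\rho_i})\lessapprox r^{-\beta'}w .
\end{equation}
The case $i=d-1$ suffices. Indeed, with $Y$ from Lemma~\ref{l:der}, we have $|\nabla g|\le C|g|/\rho_{d-1}$ off $Y^{\rho_{d-1}}$, and there $\mathsf P(\beta)$ applies.

We prove~\eqref{claim} by induction on $i$, starting from the empty set at $i=-1$. By (F1) we may assume that $Y$ is a graph $S=z(O)$. Put $\rho=C_2\rho_i$ and $R=\rho_{i-1}$. We identify functions on $S$ with functions on $O$.

Suppose that $Y_l\supset\partial O$ is closed and nowhere dense in $\R^i$. A point within $\rho$ of some $z(y)$ with $\dist(y,Y_l)\le2R$ lies within $CR$ of $\overline S\cap(Y_l\times\R^{d-i})$. This set has dimension less than $i$. Such points are covered by the induction hypothesis and \emph{may be discarded}. When $i=0$, all the sets $Y_l$ are empty.

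\emph{Step 3: subtracting the slow part of $u$.} By Lemma~\ref{l:der} there is $Y_0\supset\partial O$ off which $\xi\in C^3$ and $|D^2\xi|\le C/\dist(\cdot,Y_0)$. For small $c_2$, the nearest-point projection $\pr$ onto $S$ is $C^2$, with bounded derivative, on the tube
\[
\cT=\{z(y)+\mathsf n:\ y\in O,\ \dist(y,Y_0)>R/2,\ \mathsf n\perp S\text{ at }z(y),\ |\mathsf n|<c_2R\}.
\]
On $\cT$, let $P$ be the orthogonal projection onto the tangent space at $\pr x$. Put $s=|x-\pr x|$ and $V=|P^\perp v|$.

For a box $Q_0$ and $t=2^l\rho rw\le C\rho/\eps$ with $l\ge0$, consider
\[
\{x\in\cT\cap Q_0:\ s\le\rho,\ t\le\rho|P^\perp\nabla u_{Q_0}|\le2t\},
\]
omitting the lower bound when $l=0$. By (F3), on each fiber of $\pr$ the values of $u_{Q_0}$ on this set form boundedly many intervals of length at most $Ct$. Use their left endpoints to split the set into boundedly many pieces $D$. Each piece comes with a bounded uniformly definable function $\phi$ on $S$ such that, on $D$,
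\begin{equation}\label{onD}
\psi:=u-\phi\circ\pr\quad\text{satisfies}\quad|\psi|\le C_3t,\qquad\text{and either}\quad t\le C\rho V\quad\text{or}\quad V\le Crw .
\end{equation}
The set not covered by boxes contributes at most $w$ to $\mathcal I$. So it suffices to treat one piece $D$.

For each box $Q$, apply Lemma~\ref{l:lift}, with $n=1$ and base variable $y$, to $g(x)$, to $(u_Q-\phi\circ\pr)(x)$ and to the coordinates of $x-z(y)$. Let $\cG_1$ be the union of the resulting families, together with $\phi$ and the entries of $P$. For $e$ tangent to $S$ define, with $0/0=0$,
\[
A(e)=|e|+\max_{g'\in\cG_1}\frac{|e\cdot\nabla_Sg'|}{|g'|},\qquad\Lambda=A(\nabla_S\phi),\qquad\sA=A(Pv).
\]
Let $\cG_2$ consist of $\cG_1$, $|\nabla_S\phi|$ and the functions $\nabla_S\phi\cdot\nabla_Sg'/g'$ for $g'\in\cG_1$. Lemma~\ref{l:der} gives a set $Y_l\supset Y_0$ for each member of $\cG_2$.

Let $c_3<c_2$ be small. Let $\cT'$ be the part of $\cT$ where $s\le c_3R$ and $\dist(y,Y_l)\ge R$ for all $l$. Let $\zeta$ be the minimum of piecewise linear cutoffs in $s$ and in these distances. We choose them so that $\zeta=0$ off $\cT'$, and $\zeta=1$ where $s\le c_3R/2$ and all the distances are at least $2R$. Points of $D$ with $\zeta<1$ may be discarded. Define
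\[
\Omega=|v|+\frac VR+|\dot\zeta|+\max_{g'\in\cG_2}\frac{|v\cdot\nabla(g'\circ\pr)|}{|g'\circ\pr|}.
\]
Apply $\mathsf P(\beta)$ at scale $R$ to the $g'\circ\pr$, to one plus each cutoff, and to $2R$ plus each coordinate of $x-\pr x$. Since $V\le|v-D\pr\,v|$, this and~\eqref{length} give
\begin{equation}\label{Omega}
\int_{\cT'}\Omega\,d\mu\lessapprox R^{-\beta}w .
\end{equation}

\emph{Step 4: pointwise estimates.} We work almost everywhere in the part of $\cT'$ covered by boxes. The constants in this step and in~\eqref{mono} do not depend on $c_3$.

We have $A(e)\le C|e|/R$, and the derivative of $P$ along $e$ is at most $CA(e)$. Differentiating $P(x-\pr x)=0$ in a direction $X$ gives $|D\pr\,X-PX|\le CsA(D\pr\,X)$. For small $c_3$, $A(D\pr\,X)$ and $A(PX)$ are therefore comparable. The matrix $D\pr$ is symmetric, so $\nabla(\phi\circ\pr)=D\pr\,\nabla_S\phi$. This vector is tangent, and its $A$-norm is comparable to $\Lambda$. We also obtain
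\[
P^\perp\nabla\psi=P^\perp v,\qquad\sA\le C\Omega,\qquad|\dot\Lambda|\le\Omega\Lambda .
\]

A germ in $S$ with velocity $e$ is $A(e)$-tame for $\cG_1$. Lemma~\ref{l:lift} gives a vector $e'$ at $x$ with $|e'-e|\le CA(e)s$ and $|e'\cdot\nabla g|\le CA(e)|g|$. Hence $|e\cdot\nabla g|\le CA(e)(|g|+s|\nabla g|)$. Taking $e=Pv$, we find on the domain of $\mathcal I(D)$ that
\begin{equation}\label{gdot}
\frac{|\dot g|}{|g|}\le C\,\frac\rho r\Big(\frac V\rho+\sA\Big).
\end{equation}
The same argument applies to $u_Q-\phi\circ\pr$ on any box $Q$. As $\eta^{3m}\le t$, it gives $|e\cdot\nabla\psi|\le CA(e)(|\psi|+t+s|\nabla\psi|)$. For small $c_3$ the tangential part of $s|\nabla\psi|$ can be absorbed, so
\[
|e\cdot\nabla\psi|\le CA(e)\,\Xi,\qquad\Xi:=|\psi|+t+sV .
\]
Use this with $e=Pv$, and then with unit vectors $e$ in the identity $Pv=\nabla(\phi\circ\pr)+P\nabla\psi$. We obtain
\begin{equation}\label{three}
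\dot\psi\ge V^2-C\sA\,\Xi,\qquad\sA+\Lambda\le C\min\{\sA,\Lambda\}+C\,\Xi/R^2 .
\end{equation}

\emph{Step 5: an almost monotone ratio.} Put $G=t+\Lambda s^2$. Then $|\dot G|\le\Omega G+2\Lambda sV$. Where $|\psi|\le2C_3G$ we have $\Xi\le C(G+sV)$, and so
\[
v\cdot\nabla\Big(\frac\psi G\Big)\ge\frac{V^2-C(\sA+\Lambda)sV}G-C\Omega .
\]
Since $\min\{\sA,\Lambda\}\,s\le\sqrt{\sA G}$, \eqref{three} gives
\[
(\sA+\Lambda)sV\le C\big(\sqrt{\sA G}\,V+GV/R+c_3^2V^2\big).
\]
For small $c_3$ we conclude that
\begin{equation}\label{mono}
v\cdot\nabla\Big(\frac\psi G\Big)\ge\frac{V^2}{2G}-C\Omega\qquad\text{where }|\psi|\le2C_3G .
\end{equation}
Apply~\eqref{test} to the Lipschitz function $B=\zeta\,\Theta(\psi/G)$, where $\Theta$ truncates to $[-2C_3,2C_3]$. The quantity $|\dot B|$ is bounded by a negative power of $\eta$ whose exponent does not depend on $m$. So the set not covered by boxes contributes at most $w$. With~\eqref{onD}, \eqref{Omega} and~\eqref{mono},
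\[
\int_{D\cap\{\zeta=1\}}\frac{V^2}G\,d\mu\lessapprox R^{-\beta}w .
\]
In the first case of~\eqref{onD} we have $\Xi\le C\rho V$. Then~\eqref{three} gives $G\le C(\rho V+\sA\rho^2)$, and hence $V/\rho\le C(V^2/G+\sA)$. In the second case $V/\rho\le Cw$. Now~\eqref{gdot} yields
\[
\mathcal I(D\cap\{\zeta=1\})\lessapprox(\rho/r)R^{-\beta}w .
\]
By~\eqref{scales}, this proves~\eqref{claim}.
\end{pf}

\section{Proof of Theorems~\ref{thm:gibbs} and~\ref{thm:error}}\label{app:sgd}
\begin{pf}
Take $N_1=m+d+2$ and $m'=N_1+d+1$. Let $N_2$ be large in terms of $m$ and $d$, and then let $N_3$ be large in terms of $N_2$. Fix $x_0$ as in Subsection~\ref{s:key} and put $\bar\mu=\mu/\mu(\cN)$. Since $U\le2$ within distance $\eta$ of $Z$, we have $c\eta^d\le\mu(\cN)\le C$.

\emph{Step 1: the diffusion.} We show that every source satisfies
\begin{equation}\label{ref}
|u_h(x_0)-\bar\mu(h)|\le\eta^{m'},\qquad u_h(x_0)\le C\bar\mu(h).
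\end{equation}
Let $W=\{x\in\cN:F-F_-\le(m'+d+1)\ell\}$. It is connected, because the gradient flow retracts $\cN$ onto it.

The energy bound is $\int|\nabla u|^2d\mu\le C\kappa$. By~\eqref{smooth}, $|\nabla u|\ge|\nabla u(x)|/2$ on the ball of radius $c\eps^2|\nabla u(x)|$ around $x$. Hence $|\nabla u|^{d+2}\eps^{2d}\eta^{m'+d+1}\le C\kappa$ on $W$. By (F3), the oscillation of $u$ on $W$ is at most $\eta^{m'+1}$ for large $N_2$. Moreover,
\[
\bar\mu(u)=\bar\mu(h),\qquad\bar\mu(\cN\setminus W)\le C\eta^{m'+1},\qquad\bar\mu(u1_{\cN^c})\le C\eta^{N_3-d}\kappa^{-d/2}.
\]
This proves the first inequality, at every point of $W$.

Let $b=1_{B(x_0,2\eps)}*\varphi_\eps$. Its support lies in $W$, and $\bar\mu(b)\ge c\eta^{N_1+d}$. So $u_b\le2\bar\mu(b)$ on that support, and hence everywhere by the maximum principle. By symmetry, $\mu(bu_h)=\mu(hu_b)\le2\mu(b)\bar\mu(h)$. Thus the average of $u_h$ over $B(x_0,\eps)$ is at most $C\bar\mu(h)$. On that ball we also have $\kappa h\le C\kappa\eta^{-N_1-d}\mu(h)\le C\bar\mu(h)$. The local maximum principle~\cite[Theorem~9.20]{gt} bounds $u_h(x_0)$ by a constant times the sum of these two quantities. This proves~\eqref{ref}.

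\emph{Step 2: the comparison identity.} Start SGD at $x_0$. Let $\tau$ be its exit time from
\[
\mathcal D=\{x\in\cN:1\le F-F_-\le N_3\ell\}.
\]
On $\mathcal D$ we have $\nabla U=\nabla F$ and $f\le2\eta^{1/3}$, and one step changes $F$ by less than $1$.

Define $q$ by $q/(1-q)=\kappa\eta T$, so that $q\asymp\eta^{N_2+2}$. Let $\varsigma$ be an independent time with $\PP(\varsigma=k)=q(1-q)^k$. Put
\[
\nu(E)=\PP(\theta_\varsigma\in E,\ \varsigma<\tau),\qquad\mathcal Lu(x)=\frac1{\eta TJ}\sum_j\big[u(x-\eta\nabla f_j(x))-u(x)\big].
\]
Telescoping $(1-q)^ku(\theta_k)$ up to time $\tau$ gives
\begin{equation}\label{ident}
\nu(h)+\E\big[(1-q)^\tau u(\theta_\tau)\big]=u(x_0)+\kappa^{-1}\nu(\mathcal Lu-Lu).
\end{equation}

Let $H^*(x)=\sup_{B(x,\eps)}|\nabla^2u|$ and $c_*=\min\{\frac1{12},\frac1{3p}\}$. On $\mathcal D$, Assumption~\ref{a3} and~\eqref{loj} give $|\Sigma-\sigma^2I|\le C\eta^{1/(3p)}$. By~\eqref{smooth}, on a ball of radius $\eta^{11/12}$ the matrix $\nabla^2u$ equals a polynomial of bounded degree, up to any prescribed power of $\eta$ in $C^1$. Hence $\eta|\nabla^3u|\le C\eta^{1/12}H^*(x)+\eta w$ within distance $C\eta$ of $x$. Taylor's formula now gives
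\begin{equation}\label{gen}
|\mathcal Lu-Lu|\le C\eta^{c_*}(H^*+w)\qquad\text{on }\mathcal D.
\end{equation}

\emph{Step 3: bootstrap.} Let $\mathsf H(a)$ be the statement that $\nu(E)\le C\eta^{-a}\bar\mu(E^\eps)$ for every uniformly definable $E\subset\cN$. It is trivial for $a=N_3+d$. Assume that it holds for some $a\ge0$.

Apply Proposition~\ref{p:box} on a large ball $\cB$, with small $\delta$ and very high accuracy. For dyadic $t\in[w,C\eps^{-2}]$ put $E_{Q,t}=\{x\in Q:|\nabla^2u_Q|\ge t\}$. Suppose $x\in\cN$ and $H^*(x)>4t$. Then $|\nabla^2u|\ge2t$ on a ball of radius $cw\eps^3$ centered within $\eps$ of $x$, and this ball meets a box. So $x\in E_{Q,t}^{2\eps}$ for some $Q$. Therefore
\[
\nu(H^*)\le Cw+C\eta^{-a}\sum_{Q,t}t\,\bar\mu(E_{Q,t}^{3\eps}).
\]
On the ball of radius $\eps\eta^\delta$ around a point of $E_{Q,t}$, $\nabla^2u$ is a polynomial of bounded degree up to an error $\eta w$. So the average of $|\nabla^2u|$ over this ball is at least $ct$. The density of $\mu$ varies by a bounded factor at scale $\eps$. Summing over a maximal $\eps$-separated subset of $E_{Q,t}$ and using Theorem~\ref{thm:hess}, we get $t\,\mu(E_{Q,t}^{3\eps})\lessapprox w$. With~\eqref{gen},
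\begin{equation}\label{err}
\kappa^{-1}\nu(|\mathcal Lu-Lu|)\lessapprox\eta^{c_*-a}\,\bar\mu(h).
\end{equation}

Take $h=1_{E^\eps}*\varphi_\eps$, so that $h\ge1_E$ and $\bar\mu(h)\le C\bar\mu(E^\eps)$. Since $u\ge0$, \eqref{ref}, \eqref{ident} and~\eqref{err} give $\mathsf H(\max\{0,a-c_0\})$. After finitely many rounds, $\mathsf H(0)$ holds, and so does~\eqref{err} with $a=0$.

Consider the event that $\tau\le\varsigma$ and the exit is through the top of $\mathcal D$. Its probability is at most
\begin{equation}\label{top}
q^{-1}\nu(F-F_-\ge N_3\ell-1)\le Cq^{-1}\eta^{N_3-d}\le\eta^{m'}.
\end{equation}

\emph{Step 4: two kinds of starting point.} Call $\cN\cap\{F\le N_1\ell-1\}$ the \emph{core}.
\begin{itemize}
\item Suppose $x_0$ is in the core. Then $F_-=-1$ and the only exit is through the top. By~\eqref{top}, $\PP(\tau\le\varsigma)\le\eta^{m'}$. So~\eqref{ref}, \eqref{ident} and~\eqref{err} give
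\[
|\E h(\theta_\varsigma)-\bar\mu(h)|\le\eta^{c_0}\bar\mu(h)+3\eta^{m'} .
\]
Also $|\bar\mu(h)-\Gb(h)|\le C\eta^{N_3-d}$. Since $2\eps\le\eta^{3/4}$, there is a source between $1_E$ and $1_{E_+}$. If $E_-\neq\emptyset$, there is also one between $1_{E_-}$ and $1_E$. Hence the law of $\theta_\varsigma$ satisfies~\eqref{main} with additive error $C\eta^{m+1}$.
\item Suppose $x_0$ is not in the core. Then $\mathsf H(0)$ gives $\nu(F\ge F(x_0)-1)\le C\eta^{N_1-d}$. An exit through the bottom lowers $F$ by more than $1$. So, with probability at least $1-C\eta^{m+2}$, SGD reaches $\cN\cap\{F\le F(x_0)-1\}$ by time $\varsigma$.
\end{itemize}
Repeating the second case at most $C\eta^{-2/3}$ times brings SGD from $\cN\cap\{f\le\eta^{1/3}\}$ to the core. This fails with probability at most $C\eta^{m+1}$, and the total time allotted has mean at most $C\eta^{-2/3}/q$.

\emph{Step 5: arbitrary starting points.} Let $\cN'\supset\cN$ be the component of a slightly higher sublevel set, on which~\eqref{loj} still holds. At a point of $\cN'$ with $f>\eta^{1/3}$, one step changes $f$ by at most $-\eta\nabla f\cdot\nabla f_j+C\eta^2$, and $|\nabla f|^2\ge c\eta^{2/3}$. So the mean change is at most $-c\eta^{5/3}$. By Hoeffding's lemma, $e^{cf/\eta}$ is a supermartingale there for small $c$.

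It follows that SGD started in $\cN$ reaches $\{f\le\eta^{1/3}\}$ before leaving $\cN'$, except with probability $e^{-c/\eta}$. The earlier of the two times has mean at most $\eta^{-2}$. Afterwards, SGD leaves $\cN$ within $K$ steps with probability at most $Ke^{-c/\eta}$.

So from any point of $\cN$, except with probability $C\eta^{m+1}$, SGD reaches the core within a time of mean at most $\eta^{-N_2-3}$. Repeat Steps 1--4 with the same $N_1$, with $N_2'=N_2+m+2$, and with a correspondingly larger $N_3$. Let $\varsigma'$ be the new geometric time. The core is reached by time $\varsigma'$ except with probability $C\eta^{m+1}$. As $\varsigma'$ is memoryless, the kernel $\mathcal K(x,\cdot)=\PP_x(\theta_{\varsigma'}\in\cdot)$ satisfies~\eqref{main} for every $x\in\cN$, with additive error $C\eta^{m+1}$.

A stationary $\pi$ satisfies $\pi=\pi\mathcal K$, which proves~\eqref{main} in that case. For finite-time averages,
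\[
|\pi_K(E)-\pi_K\mathcal K(E)|\le\frac{\E\varsigma'}K,\qquad\pi_K(\cN^c)\le\frac{\eta^{-2}}K+2Ke^{-c/\eta}.
\]
Taking $C_0=N_2'+m+3$ and $c_1=c/2$ proves Theorem~\ref{thm:gibbs}.

\emph{Step 6: the error.} By~\eqref{laplace}, $\int e^{-sf/T}d\Gb\to(1+s)^{-\lambda}$ for every $s>-1$. So under $\Gb$, $f/T$ converges to the Gamma law, with all its moments.

Suppose $Z=\{\theta^\dagger\}$. Dividing two instances of~\eqref{laplace} gives the stated asymptotics of $\int|x-\theta^\dagger|^2d\Gb$. Since $cf\le|x-\theta^\dagger|^2\le Cf^{2/p}$, this integral lies between $cT$ and $CT^{2/p}$.

Let $g$ be $\sqrt f$ or $|x-\theta^\dagger|$. Both are Lipschitz near $\cN$, and $\Gb$ gives exponentially small mass to a thin neighborhood of $\partial\cN$. Applying~\eqref{main} to $E_s=\cN\cap\{g>s\}$ gives, uniformly in $s$,
\[
(1-\eta^{c_0})\,\Gb(g>s+C\eta^{3/4})-2\eta^2\le\pi(E_s)\le(1+\eta^{c_0})\,\Gb(g>s-C\eta^{3/4})+\eta^2 .
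\]
Since $\eta^{3/4}=o(\sqrt T)$ and $\pi(\cN)\to1$, the limit law transfers to $\pi$. Integrating against $2s\,ds$ over the bounded range of $g$, and using $\int g^2d\Gb\ge cT$, transfers the two moments. This proves Theorem~\ref{thm:error}.
\end{pf}

\end{document}
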